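# Estimating Frontier Integrals: Matching Error Bounds for Each Pair of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divergence frontiers and their integral summary FI compare a generative model with its target, and are usually computed from empirical distributions. With $n$ samples, $k$ atoms and confidence $1-e^{-t}$, Liu et al. (2021) bounded the resulting error by a multiple of $(\sqrt{k/n}+k/n+\sqrt{t/n})\log n$. We determine the order of this error for individual pairs of discrete distributions. It is at most a constant times $b_n+\sqrt{\mathrm{FI}\cdot t/n}+t/n$, where $b_n\le k/n$ is explicit and tends to zero for every pair. A matching lower bound holds for the same pair, with constants depending only on its overlap. We also characterize the moments of the error up to absolute constants. Finally, we give an explicit estimator that reduces $b_n$ to $b_{n\log(en/t)}$ on every pair, with stochastic error $O(\sqrt{t/n})$.

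## 1 Introduction

A generative model can fail by producing unrealistic samples or by missing part of its target. The divergence frontiers of Djolonga et al. [7] record both failures in one curve. Liu et al. [14] summarized this curve by the *frontier integral* $\mathrm{FI}(P,Q)$ and studied the plug-in error
$$\mathcal E_n:=\mathrm{FI}(\hat P_n,\hat Q_n)-\mathrm{FI}(P,Q).$$
Their main theorem states that, for discrete $P,Q$ and with probability at least $1-\delta$,
$$|\mathcal E_n|\le C\Big[\Big(\sqrt{\tfrac{\log(1/\delta)}{n}}+\alpha_n(P)+\alpha_n(Q)\Big)\log n+\beta_n(P)+\beta_n(Q)\Big].\tag{1}$$
Here $\alpha_n(P)=\sum_a\sqrt{P(a)/n}$, and $\beta_n\ge0$ is a weighted missing mass.

The bound (1) has no matching lower bound, and some experiments in [14] show a faster decay. It is also infinite for power laws $P(a)\propto a^{-\gamma}$ on $\mathbb N$ with $1<\gamma\le2$. This leaves three questions. (a) Is the factor $\log n$ needed? (b) Which features of a given pair determine the error? (c) Can the bias be reduced on every pair at once? We answer all three.

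**Outline.** Sec. 2 recalls the definitions and introduces the quantity that governs the bias. Sec. 3 gives the upper and lower bounds. Sec. 4 treats a corrected estimator and other $f$-divergences. The proofs are in the Appendix.

**Related work.** The journal treatment [17] retains the rate $\tilde O(\sqrt{k/n}+k/n)$, and we know of no sharper published bound for FI.

For other functionals, the worst case over $k$ atoms is well understood. For entropy, the plug-in bias is of order $k/n$, and polynomial approximation gains a logarithm [12, 16, 19]. Analogous results hold for the KL, Hellinger and $\chi^2$ divergences [5, 9]. These results, together with the concentration of the empirical KL divergence [1], already suggest the worst-case rate in our Corollary 2(a). They do not identify the error at a given pair.

For entropy on countable alphabets, distribution-dependent upper bounds appear in [2, 6]. The bounded-differences argument of [2] loses the same logarithm as (1). A precedent for two-sided bounds at a fixed distribution is [3], which treats the expected $\ell_1$ error of the empirical measure.

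The goal of Theorem 5 is the *data amplification* of Hao et al. [10, 11], who studied functionals of one unknown distribution. Our estimator borrows the idea of smoothed Good–Toulmin extrapolation [15].

**Notation.** The alphabet is countable. The samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ are independent, with counts $N_a$ and $M_a$. We write $\bar\lambda=1-\lambda$ and $t=\log(1/\delta)$, and assume $t\ge2$ throughout. For a random variable, $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$. The constants $C,c>0$ are absolute and may change between occurrences, and $\asymp$ means equality up to such constants. We abbreviate $\mathrm{FI}(P,Q)$ to FI.

## 2 Divergence frontiers

Let $R_\lambda=\lambda P+\bar\lambda Q$. The divergence frontier is the curve $\lambda\mapsto(\mathrm{KL}(P\|R_\lambda),\mathrm{KL}(Q\|R_\lambda))$. The linearized cost and the frontier integral are
$$\mathcal L_\lambda=\lambda\,\mathrm{KL}(P\|R_\lambda)+\bar\lambda\,\mathrm{KL}(Q\|R_\lambda),\qquad \mathrm{FI}=2\int_0^1\mathcal L_\lambda\,d\lambda\in[0,1].$$

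**Representation by harmonic means.** For $x,y>0$, put
$$h_\lambda(x,y)=\frac{xy}{\lambda x+\bar\lambda y},\qquad g(x,y)=\int_0^1h_\lambda(x,y)\,d\lambda=\frac{xy\log(x/y)}{x-y},$$
where $g(x,x)=x$, and set both functions to zero when $xy=0$. Let $H_\lambda=\sum_ah_\lambda(P(a),Q(a))$. Then
$$\mathrm{FI}=1-\int_0^1H_s\,ds,\qquad \mathrm{KL}(P\|R_\lambda)=\int_\lambda^1\frac{1-H_s}{s}\,ds,\qquad \mathrm{KL}(Q\|R_\lambda)=\int_0^\lambda\frac{1-H_s}{1-s}\,ds.\tag{2}$$
The first identity is the closed form in [14]. The second follows by integrating $(x-h_s(x,y))/s=x(x-y)/(sx+\bar sy)$, and the third by symmetry.

**Two measures of overlap.** By (2), $1-\mathrm{FI}=\sum_ag(P(a),Q(a))$. Capping each mass smoothly at $1/n$ gives the *capped overlap*, defined for real $n\ge0$ by
$$b_n:=\sum_ag\Big(\frac{P(a)}{1+nP(a)},\frac{Q(a)}{1+nQ(a)}\Big)=\sum_{a:\,P(a)Q(a)>0}\int_0^1\frac{ds}{n+s/P(a)+\bar s/Q(a)}.$$
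It decreases to $0$ by dominated convergence, and $b_n\le m\,b_{mn}$ for $m\ge1$. Each summand is at most $1/n$, and also at most $P(a)\log(1+1/(nP(a)))\le\sqrt{P(a)/n}$. Hence, if the supports share $k$ atoms,
$$b_n\le\min\{k/n,\ \alpha_n(P),\ \alpha_n(Q)\}.\tag{3}$$

The lower bounds also use the common mass outside the heaviest common atom,
$$\kappa:=\sum_a\big(P(a)\wedge Q(a)\big)-\max_a\big(P(a)\wedge Q(a)\big).$$
It is positive as soon as the supports share two atoms.

## 3 Main results

**Error of the frontier integral at a given pair.** Define
$$\Gamma_n(t):=b_n+\sqrt{\frac{\mathrm{FI}(P,Q)\,t}{n}}+\frac tn.$$

**Theorem 1.** *Let $P,Q$ be any discrete distributions.*

*(a) For every $n\ge1$, with probability at least $1-\delta$,*
$$|\mathcal E_n|\le C\,\Gamma_n(t).$$

*(b) If $\kappa>0$ and $C\log(e/\kappa)\le t\le n$, then with probability greater than $\delta$,*
$$|\mathcal E_n|\ge\frac{c\,\kappa}{\log(e/\kappa)}\,\Gamma_n(t).$$

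By (3), part (a) implies (1). It removes the factor $\log n$ and both missing mass terms, and it replaces the sum of the two $\alpha_n$ by a quantity no larger than either. Part (b) shows that only constants remain to be improved at any pair with $\kappa$ bounded below. Some condition on the overlap is necessary, since $\mathcal E_n=0$ when the supports are disjoint or when $P=Q$ is a point mass.

For example, suppose $P(a)$ and $Q(a)$ are both of order $a^{-\gamma}$ with $\gamma>1$. Then $b_n$ is of order $\sum_a(a^{-\gamma}\wedge n^{-1})$, so the error has exact order
$$n^{-1+1/\gamma}+\sqrt{\mathrm{FI}\cdot t/n}+t/n.$$
For $\gamma\le2$, the bound (1) is infinite here.

The proof of (a) linearizes FI after raising small masses to $1/n$. Each atom then leaves a remainder whose moments are all proportional to its share of $b_n$. The proof of (b) combines an exact formula for the Taylor remainder of $h_\lambda$ with a change of measure.

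**Corollary 2.** *(a) Let $k\ge2$ and $C\le t\le n$. Over pairs with supports of size at most $k$, the largest $(1-\delta)$-quantile of $|\mathcal E_n|$ is $\asymp1\wedge(k/n+\sqrt{t/n})$.*

*(b) Let $\hat k$ be the number of distinct atoms in the pooled sample. For any discrete $P,Q$, with probability at least $1-\delta$,*
$$|\mathcal E_n|\le C\Big[\frac{\hat k+t}{n}+\sqrt{\mathrm{FI}(\hat P_n,\hat Q_n)\,t/n}\Big].$$

Thus $O(k/\epsilon+t/\epsilon^2)$ samples give accuracy $\epsilon$, compared with $\tilde O((k+t)/\epsilon^2)$ from (1). The bound in (b) involves only observed quantities.

**Moments up to absolute constants.** A finer stochastic term removes $\kappa$ from the constants. For an atom $a$, write $x=nP(a)$ and $y=nQ(a)$, and let
$$u(a)=\mathbf 1\{y\ge1\}\,\partial_1g(x\vee1,y),\qquad v(a)=\mathbf 1\{x\ge1\}\,\partial_2g(x,y\vee1).\tag{4}$$
Let $\xi$ be $u(X_1)+v(Y_1)$ minus its mean.

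**Theorem 3.** *For any discrete $P,Q$ and $2\le t\le n\kappa$,*
$$\|\mathcal E_n\|_t\asymp b_n+\sup_{2\le s\le t}\frac1s\Big(\frac tn\Big)^{1-1/s}\|\xi\|_s+\frac tn.$$
*For all $2\le t\le n$, the same holds with $\|\mathcal E_n\|_t+t/n$ on the left.*

In particular, the root mean squared error is $\asymp b_n+\|\xi\|_2/\sqrt n+1/n$ whenever $n\kappa\ge2$.

**Error of the whole frontier.** Let $\hat R_\lambda=\lambda\hat P_n+\bar\lambda\hat Q_n$.

**Proposition 4.** *For any discrete $P,Q$, with probability at least $1-\delta$, the following holds for all $\lambda\in(0,1)$ simultaneously:*
$$\lambda\,\big|\mathrm{KL}(\hat P_n\|\hat R_\lambda)-\mathrm{KL}(P\|R_\lambda)\big|+\bar\lambda\,\big|\mathrm{KL}(\hat Q_n\|\hat R_\lambda)-\mathrm{KL}(Q\|R_\lambda)\big|\le C\,\Gamma_n(t).$$

On $[\lambda_0,1-\lambda_0]$, the unweighted error is therefore at most $C\Gamma_n(t)/\lambda_0$. This improves [14, Cor. 2].

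**Total error after quantization.** For arbitrary $P,Q$, Liu et al. construct a distribution-dependent partition with at most $k$ cells that changes FI by at most $C/k$. For that partition, Theorem 1 bounds the total error by $C(k/n+1/k+\sqrt{t/n})$. The choice $k\asymp\sqrt n$ gives $C\sqrt{t/n}$, whereas (1) leads to $\tilde O(n^{-1/3})$ at fixed confidence.

## 4 A better estimator and other $f$-divergences

**A corrected estimator.** The last two terms of $\Gamma_n(t)$ cannot be avoided by any estimator (Remark 13), but the first can be reduced. For integers $m\ge1$ and $\nu\ge0$, let
$$w_m(\nu)=\frac1{\nu+1}\Big[1+(-1)^\nu\binom{m-1}{\nu+1}\Big/\binom{\nu+3}{2}\Big].$$
For counts $i,j\ge1$, let $J$ be the sum of independent $\mathrm{Bin}(i-1,\lambda)$ and $\mathrm{Bin}(j-1,\bar\lambda)$ variables. Put $T^m_\lambda(i,j)=ij\,\mathbb E\,w_m(J)$, which is a polynomial in $\lambda$, and put $T^m_\lambda(i,j)=0$ if $ij=0$. The estimator is
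$$\widetilde{\mathrm{FI}}_m=1-\frac1n\sum_a\int_0^1T^m_\lambda(N_a,M_a)\,d\lambda.$$
It needs neither sample splitting nor knowledge of the supports.

**Theorem 5.** *For any discrete $P,Q$ and $m,n\ge1$, with probability at least $1-\delta$,*
$$|\widetilde{\mathrm{FI}}_m-\mathrm{FI}|\le C\Big[b_{mn}+\sqrt{\mathrm{FI}\cdot t/n}+10^m\,t/n\Big].$$
*For $t\le n$ and $m=1+\lfloor\frac15\log(n/t)\rfloor$, the right side is at most $C\big[b_{n\log(en/t)}+\sqrt{t/n}\big]$. Both bounds also hold for $\|\widetilde{\mathrm{FI}}_m-\mathrm{FI}\|_t$.*

On $k$ atoms, the bias term is at most $k/(n\log(en/t))$. More generally, take $t=2$ and this choice of $m$. Lemma 11 then gives, for every pair,
$$\mathbb E|\widetilde{\mathrm{FI}}_m-\mathrm{FI}|\le C\big(\mathbb E|\mathcal E_{\lceil n\log n\rceil}|+n^{-1/2}\big).$$
For comparison, the entropy estimator of [10, Thm. 1] competes with the plug-in estimator on $\varepsilon n\log n$ samples. It has leading constant one, but an additive term of order $\varepsilon\wedge(k/n+n^{-0.49})$. We lose a constant factor and obtain an additive term that vanishes at full amplification on every alphabet.

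**Other $f$-divergences.** Write $D_f(P\|Q)=\sum_aQ(a)f(P(a)/Q(a))$, with the usual limits at zero.

**Proposition 6.** *Let $f\in C^2(0,\infty)$ satisfy $f(1)=0$ and*
$$A'\le z(1\vee z)f''(z)\le A\quad\text{for all }z>0,$$
*where $0\le A'\le A<\infty$. With probability at least $1-\delta$,*
$$|D_f(\hat P_n\|\hat Q_n)-D_f(P\|Q)|\le CA\,\Gamma_n(t).$$
*If $A'>0$, Theorem 1(b) also holds for this error, with $C,c$ depending on $A,A'$.*

Assumption (A3) of [14] gives the upper condition, so the upper bound covers their whole regular class. The cost $\mathcal L_\lambda$ has $f''(z)=\lambda\bar\lambda/(z(\lambda z+\bar\lambda))$, so one can take $A=1$ and $A'=\lambda\bar\lambda$. In particular, both bounds hold for the Jensen–Shannon divergence.

## 5 Conclusion

For overlapping distributions, the plug-in error of the frontier integral is determined by two numbers: the capped overlap $b_n$ and the frontier integral itself. An explicit correction multiplies the sample size in $b_n$ by a logarithm, on every pair. The plug-in analysis leaves one case open: when $n\kappa<t$, Theorem 3 determines the moments only up to an additive $t/n$. As in [14], our quantization result does not cover partitions learned from the same data.

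## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.

[2] A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Struct. Algorithms*, 2001.

[3] D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, 2013.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford, 2013.

[5] Y. Bu, S. Zou, Y. Liang, and V. Veeravalli. Estimation of KL divergence: optimal minimax rate. *IEEE Trans. Inf. Theory*, 2018.

[6] D. Cohen, A. Kontorovich, A. Koolyk, and G. Wolfer. Dimension-free empirical entropy estimation. arXiv:2105.07408.

[7] J. Djolonga, M. Lucic, M. Cuturi, O. Bachem, O. Bousquet, and S. Gelly. Precision-recall curves using information divergence frontiers. *AISTATS*, 2020.

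[8] *NIST Digital Library of Mathematical Functions*, Chapter 18.

[9] Y. Han, J. Jiao, and T. Weissman. Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.

[10] Y. Hao and A. Orlitsky. Data amplification: instance-optimal property estimation. arXiv:1903.01432.

[11] Y. Hao, A. Orlitsky, A. T. Suresh, and Y. Wu. Data amplification: a unified and competitive approach to property estimation. *NeurIPS*, 2018.

[12] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[13] R. Latała. Estimation of moments of sums of independent real random variables. *Ann. Probab.*, 1997.

[14] L. Liu, K. Pillutla, S. Welleck, S. Oh, Y. Choi, and Z. Harchaoui. Divergence frontiers for generative models: sample complexity, quantization effects, and frontier integrals. *NeurIPS*, 2021.

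[15] A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[16] L. Paninski. Estimation of entropy and mutual information. *Neural Comput.*, 2003.

[17] K. Pillutla et al. MAUVE scores for generative models: theory and practice. *JMLR*, 2023.

[18] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

# Appendix

## A Properties of the frontier integral

Write $r=\lambda x+\bar\lambda y$. The function $h_\lambda$ is concave and homogeneous of degree one, with
$$\partial_1h_\lambda=\bar\lambda y^2/r^2,\qquad\partial_2h_\lambda=\lambda x^2/r^2,\qquad h_\lambda\le\bar\lambda x+\lambda y.$$
For $x,y>0$ and $i,j\ge0$, direct expansion gives its Taylor remainder,
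$$D_\lambda(i,j;x,y):=i\,\partial_1h_\lambda(x,y)+j\,\partial_2h_\lambda(x,y)-h_\lambda(i,j)=\frac{\lambda\bar\lambda\,(yi-xj)^2}{r^2(\lambda i+\bar\lambda j)},\tag{5}$$
with $0/0=0$. We also use $\int_0^1r^{-2}\,d\lambda=1/(xy)$.

Define
$$b(x,y):=\int_0^1\frac{xy}{r(1+r)}\,d\lambda=\int_0^1\frac{ds}{1+s/x+\bar s/y},$$
with $b=0$ if $xy=0$. The two integrals agree by the substitution $1/r=s/x+\bar s/y$. Hence $nb_n=\sum_ab(nP(a),nQ(a))$.

**Lemma 7.** *Let $x,y>0$ and $\ell(i,x)=i\log(i/x)-i+x$.*

*(a) The Hessian form of $-g$ is $\Theta(x,y)(y\,dx-x\,dy)^2$, where $\frac1{27}\le xy(x\vee y)\,\Theta\le1$. In particular, $0\le-\partial_1^2g\le1/x$ and $0\le-\partial_2^2g\le1/y$.*

*(b) $\int_0^1D_\lambda(i,j;x,y)\,d\lambda\le2\ell(i,x)+2\ell(j,y)$.*

*(c) $\frac12(x\wedge y\wedge1)\le b\le1\wedge g$. If $x,y\le1$, then $g\le2b$. If $x\le1\le y$, then $x\log(e/x)\le4b$.*

*(d) $\sum_a(\sqrt{P(a)}-\sqrt{Q(a)})^2\le2(1-H_{1/2})\le4\,\mathrm{FI}$.*

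*Proof.* (a) Differentiation gives $\Theta=\int_0^12\lambda\bar\lambda r^{-3}d\lambda$. By symmetry, assume $x\le y$. Differentiating $\int r^{-2}=1/(xy)$ in $y$ gives $\Theta\le\int2\bar\lambda r^{-3}=1/(xy^2)$. On the range $\bar\lambda\le x/(2y)$, we have $2\lambda\ge1$ and $r\le3x/2$. This range contributes at least $1/(27xy^2)$.

(b) A positive semidefinite $2\times2$ matrix is dominated by twice its diagonal. By (a), the function $g+2x\log x+2y\log y$ is therefore convex. Its tangent inequality is (b).

(c) The first integral for $b$ gives $b\le g$, and gives $g\le2b$ when $x,y\le1$. The second shows that $b\le1$, that $b$ is nondecreasing in each variable, and that $b\ge(x\wedge y)/(1+x\wedge y)$. For $x\le1\le y$, it follows that
$$2b(x,y)\ge g(x,1)\ge x\max\{1,\log(1/x)\}\ge\tfrac x2\log(e/x).$$

(d) The first inequality follows from $h_{1/2}(x,y)\le\sqrt{xy}$. The function $\lambda\mapsto1-H_\lambda$ is nonnegative and concave, so its integral is at least half its value at $1/2$. ∎

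## B Plug-in estimator: upper bounds

For $\phi\in L^1(0,1)$, let
$$|\phi|_1=\int_0^1|\phi_\lambda|\,d\lambda,\qquad|\phi|_*=\sup_{0\le s\le1}\Big|\int_0^s\phi_\lambda\,d\lambda\Big|\le|\phi|_1.$$
To treat both estimators together, consider any family $T_\lambda(i,j)$ and any $K\ge1$ such that
$$T_\lambda(i,j)=0\ \text{ if }ij=0,\qquad|T(i,j)-h(i,j)|_1\le K\ \text{ for all }i,j.\tag{6}$$
Put $\hat H_\lambda=\frac1n\sum_aT_\lambda(N_a,M_a)$. The plug-in estimator corresponds to $T=h$ and $K=1$.

Define $u_\lambda,v_\lambda$ by (4) with $h_\lambda$ in place of $g$. The linear term is
$$L_\lambda=\frac1n\sum_{i=1}^n\big[u_\lambda(X_i)+v_\lambda(Y_i)\big]-\mathbb E\big[u_\lambda(X_1)+v_\lambda(Y_1)\big].$$
Then $n(\hat H-H-L)=\sum_a\rho_a$. Here the remainder of an atom with counts $N,M$ and means $x,y$ is
$$\rho_\lambda=T_\lambda(N,M)-h_\lambda(x,y)-(N-x)\,u_\lambda-(M-y)\,v_\lambda.$$

### B.1 The remainder

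**Lemma 8.** *Let $N,M$ be independent, each binomial or Poisson, with means $x,y$. For every integer $j\ge1$,*
$$\mathbb E|\rho|_1^j\le j!\,(CK)^j\,b(x,y).$$

*Proof.* If $xy=0$, then $\rho=0$. Otherwise, put
$$I=\mathbf 1\{N\vee x\ge1\}\,\mathbf 1\{M\vee y\ge1\},\qquad\Lambda=1+\ell(N,x\vee1)+\ell(M,y\vee1).$$
We claim that
$$|\rho|_1\le4b(x,y)+CK\,I\Lambda.\tag{7}$$
Since $I=1$ whenever $NM>0$, condition (6) reduces the claim to the case $T=h$. We will use the inequality $z\le\ell(z,1)+2$ for $z\ge0$.

**Case 1: $x,y\ge1$.** By Euler's identity, $\rho_\lambda=-D_\lambda(N,M;x,y)$. Apply Lemma 7(b).

**Case 2: $x,y<1$.** Here $u_\lambda=v_\lambda=0$, so $|\rho|_1\le g(N,M)+g(x,y)\le I(N+M)/2+2b(x,y)$.

**Case 3: $x<1\le y$.** Here $v_\lambda=0$, and
$$\rho_\lambda=I\big[M\,\partial_2h_\lambda(1,y)-D_\lambda(N,M;1,y)\big]-\int_0^x\big[\partial_1h_\lambda(s,y)-\partial_1h_\lambda(1,y)\big]ds.$$
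Each of the three terms has a fixed sign, so we may integrate them in $\lambda$ separately. The first gives $M\partial_2g(1,y)\le M/y\le\ell(M,y)+2$. The second is bounded by Lemma 7(b). By Lemma 7(a,c), the third gives at most $\int_0^x\log(1/s)\,ds=x\log(e/x)\le4b(x,y)$.

The case $y<1\le x$ is symmetric, so (7) holds.

If $x\ge1$, Chernoff's bound gives $\mathbb P(\ell(N,x)>s)\le2e^{-s}$, and so $\mathbb Ee^{\ell(N,x)/2}\le3$. If $x<1$, then $\mathbb P(N=i)\le x/i!$ and $e^{\ell(i,1)}\le e\,i!$ for $i\ge1$. Thus $\mathbb E[\mathbf 1\{N\ge1\}e^{\ell(N,1)/2}]\le Cx$. By independence and Lemma 7(c),
$$\mathbb E[Ie^{\Lambda/2}]\le C(x\wedge1)(y\wedge1)\le C\,b(x,y).$$
The lemma now follows from (7), since $\Lambda^j\le j!\,2^je^{\Lambda/2}$ and $b\le1$. ∎

Let $\mathbb E_{\rm Poi}$ denote expectation when all counts are independent Poisson variables with means $nP(a)$ and $nQ(a)$. Put $B=\frac1n\sum_a|\mathbb E_{\rm Poi}\,\rho_a|_1$. Lemma 8 gives $B\le CKb_n$.

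**Proposition 9.** *Under (6),*
$$\big\|\,|\hat H-H-L|_*\big\|_t\le C\Big[B+K\big(\sqrt{b_nt/n}+t/n\big)\Big].$$

*Proof.* Fewer than eight atoms have $P(a)+Q(a)>1/4$. For each of them, Lemma 8 gives $\|\,|\rho_a|_1\|_t\le CKt$.

Go through the other atoms in order, closing a group as soon as its $(P+Q)$-mass exceeds $1/4$. This produces at most eight groups, each of mass at most $1/2$. Fix one group $\mathcal G$.

Multinomial counts are Poisson counts conditioned on their total. The density of $(N_a)_{a\in\mathcal G}$ with respect to its Poisson version, at a point with coordinate sum $i$, is therefore
$$\frac{\mathbb P\big(\mathrm{Poi}(nP(\mathcal G^c))=n-i\big)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C.$$
The bound follows from Stirling's formula and $nP(\mathcal G^c)\ge n/2$. The same holds for $(M_a)_{a\in\mathcal G}$.

At the cost of a constant factor, we may thus compute the norm of $|\sum_{a\in\mathcal G}\rho_a|_*$ with Poisson counts. The $\rho_a$ are then independent, and their means contribute at most $nB$. By Lemmas 8 and 15, the centered sum contributes at most $CK(\sqrt{nb_nt}+t)$. Sum over the groups and divide by $n$. ∎

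### B.2 The linear term

We bound a Bernstein norm by a Hellinger distance, a device familiar from likelihood theory [18, Sec. 3.4].

**Lemma 10.** $\big\|\,|L|_*\big\|_t\le C\big[\sqrt{(\mathrm{FI}+b_n)t/n}+t/n\big]$.

*Proof.* The sign of $u_\lambda(a)-\bar\lambda$ does not depend on $\lambda$, so its $L^1$ norm is $U(a):=|u(a)-\frac12|$. We claim that
$$x\,U^2e^{U/2}\le C\big[(\sqrt x-\sqrt y)^2+b(x,y)\big].\tag{8}$$

Suppose first that $y<1$, so $U=1/2$. If $y\le x/2$, then $x\le12(\sqrt x-\sqrt y)^2$. Otherwise, $x\le4b(x,y)$ by Lemma 7(c).

Suppose now that $y\ge1$, and let $x'=x\vee1$. Since $\partial_1g(y,y)=1/2$, Lemma 7(a) gives $U\le|\log(y/x')|$. If $y\ge x'$, the inequality between the geometric and logarithmic means gives
$$x'U^2e^{U/2}\le\sqrt{x'y}\,\log^2(y/x')\le4(\sqrt y-\sqrt{x'})^2.$$
If $y<x'$, then $U\le\frac12\wedge\log(x'/y)\le C(1-\sqrt{y/x'})$. Again $x'U^2e^{U/2}\le C(\sqrt y-\sqrt{x'})^2$. Since $x\le x'$ and $|\sqrt y-\sqrt{x'}|\le|\sqrt y-\sqrt x|$, this proves (8).

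Summing (8) over the atoms and using Lemma 7(d) gives $\mathbb E[U(X_1)^2e^{U(X_1)/2}]\le C(\mathrm{FI}+b_n)$. Hence
$$\mathbb E\,U(X_1)^j\le C\,j!\,2^j(\mathrm{FI}+b_n)\qquad(j\ge2).$$
Apply Lemma 15 to the functions $\lambda\mapsto u_\lambda(X_i)-\bar\lambda$. The terms involving $v_\lambda(Y_i)$ are symmetric. ∎

*Proof of Theorem 1(a) and Proposition 4.* Take $T=h$. Proposition 9, Lemma 10 and the inequality $\sqrt{b_nt/n}\le b_n+t/n$ give
$$\|\mathcal E_n\|_t\le\big\|\,|\hat H-H|_*\big\|_t\le C\,\Gamma_n(t)\qquad\text{for all }t\ge2.\tag{9}$$
By (2) and the second mean value theorem for integrals, the left side in Proposition 4 is at most $4|\hat H-H|_*$. Both statements follow from Markov's inequality $\mathbb P(|Z|>e\|Z\|_t)\le e^{-t}$. ∎

## C Plug-in estimator: lower bounds

### C.1 The bias

**Lemma 11.** *For any discrete $P,Q$ and $n\ge1$, we have $\mathbb E\,\mathcal E_n\ge(b_n-1/n)/100$.*

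*Proof.* The quantity $n\,\mathbb E\,\mathcal E_n$ is the sum of $\int_0^1\mathbb ED_\lambda(N,M;x,y)\,d\lambda$ over the common atoms. Fix such an atom $a$, and assume $x\le y$ by symmetry.

Put $W=yN-xM$ and $\hat r=\lambda N+\bar\lambda M$. The third central moment of a binomial variable is at most its variance, so
$$\mathbb E[W^2\hat r]=r\,\mathbb EW^2+\lambda y^2\,\mathbb E(N-x)^3+\bar\lambda x^2\,\mathbb E(M-y)^3\le(1+r)\,\mathbb EW^2.$$
By Cauchy–Schwarz, $\mathbb E[W^2/\hat r]\ge\mathbb EW^2/(1+r)$. Also $\mathbb EW^2\ge xy^2(1-P(a))$. With $s=\bar\lambda$, identity (5) gives
$$\mathbb ED_\lambda\ge(1-P(a))\,\frac{s\bar sy}{r}\,\varphi(s),\qquad\varphi(s):=\frac{xy}{r(1+r)},\quad r=x+s(y-x).$$

Let $s_0=x/y$. The function $\varphi$ is nonincreasing, and it varies by a factor of at most $4$ on $[0,s_0]$. Therefore
$$b(x,y)\le2\int_0^{1/2}\varphi\le10\int_{s_0/4}^{1/2}\varphi.$$
On $[s_0/4,1/2]$ we have $r\le5sy$, so $s\bar sy/r\ge1/10$. The atom thus contributes at least $(1-P(a)\wedge Q(a))\,b(x,y)/100$. Sum over the atoms and use $b\le1$. ∎

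### C.2 The deviations

Call a pair of distributions $(P',Q')$ *$\tau$-close* if $\chi^2(P'\|P)+\chi^2(Q'\|Q)\le2\tau$. Its *gain* is $\mathrm{FI}(P',Q')-\mathrm{FI}(P,Q)$.

**Lemma 12.** *Let $\kappa>0$ and $0<\tau\le1$.*

*(a) Some $\tau$-close pair has gain at least $c(\kappa\wedge\tau)$.*

*(b) Some $\tau$-close pair has gain at least $c\kappa(\sqrt{\mathrm{FI}\cdot\tau}+\tau)$.*

*Proof.* (a) Let $\mu=P\wedge Q$. Rank its atoms by decreasing mass, and let $S$ contain those of even rank. Then $\kappa/2\le\mu(S)\le\mu(S^c)$. Put
$$\Delta(a)=\eta\,\mu(a)\Big[\mathbf 1_S(a)-\frac{\mu(S)}{\mu(S^c)}\mathbf 1_{S^c}(a)\Big].$$
Since $\sum\Delta^2/\mu\ge\eta^2\kappa/2$, we can choose $0<\eta\le1/2$ with $\sum\Delta^2/\mu=(\kappa/8)\wedge\tau$. Both pairs $(P\pm\Delta,Q\mp\Delta)$ are then $\tau$-close.

By Lemma 7(a), the function $s\mapsto-g(P(a)+s\Delta(a),Q(a)-s\Delta(a))$ has second derivative at least $c\Delta(a)^2/\mu(a)$ on $[-1,1]$. The two gains therefore sum to at least $c\sum\Delta^2/\mu$.

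(b) If $\mathrm{FI}\le\tau$, use (a). Otherwise, let $\theta=H_{1/2}\ge\kappa$ and $G(a)=h_{1/2}(P(a),Q(a))/\theta$. Then $G$ is a distribution, $G\le2\mu/\theta$, and
$$\chi^2(G\|P)+\chi^2(G\|Q)=2(1-\theta)/\theta.$$
Take $\eta=\frac\theta2\sqrt{\tau/\mathrm{FI}}\le\theta/2$, and set $P'=P+\eta(P-G)$ and $Q'=Q+\eta(Q-G)$. These are distributions. They form a $\tau$-close pair because $1-\theta\le2\,\mathrm{FI}$ by Lemma 7(d).

The pair $(P,Q)$ is the convex combination of $(P',Q')$ and $(G,G)$ with weights $1/(1+\eta)$ and $\eta/(1+\eta)$. Since FI is jointly convex and $\mathrm{FI}(G,G)=0$, the gain is at least $\eta\,\mathrm{FI}\ge\frac\kappa2\sqrt{\mathrm{FI}\cdot\tau}$. This proves (b), as $\mathrm{FI}>\tau$. ∎

*Proof of Theorem 1(b).* Let $2\le s\le n$, and let $(P',Q')$ be $(s/n)$-close. Let $Z$ be the likelihood ratio of the full sample under $(P',Q')$ against $(P,Q)$. Then $\mathbb EZ=1$ and $\mathbb EZ^2\le e^{2s}$. Interpolation gives $\|Z\|_{s/(s-1)}\le(\mathbb EZ^2)^{1/s}\le e^2$.

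By Jensen's inequality under $(P',Q')$, the gain is at most $\mathbb E[Z\mathcal E_n]$. By Hölder's inequality, this is at most $e^2\|\mathcal E_n\|_s$. Lemmas 11 and 12 now give
$$b_n\le100\|\mathcal E_n\|_s+\frac1n,\qquad\|\mathcal E_n\|_s\ge c\Big(\kappa\wedge\frac sn\Big),\qquad\|\mathcal E_n\|_s\ge c\kappa\Big(\sqrt{\frac{\mathrm{FI}\cdot s}{n}}+\frac sn\Big).\tag{10}$$
Together these imply $\|\mathcal E_n\|_s\ge c\kappa\Gamma_n(s)$. On the other hand, (9) gives $\|\mathcal E_n\|_{2s}\le C\Gamma_n(s)$. The Paley–Zygmund inequality for $|\mathcal E_n|^s$ yields
$$\mathbb P\Big(|\mathcal E_n|\ge\tfrac12\|\mathcal E_n\|_s\Big)\ge(1-2^{-s})^2\Big(\frac{\|\mathcal E_n\|_s}{\|\mathcal E_n\|_{2s}}\Big)^{2s}>e^{-\gamma s},$$
where $\gamma=C\log(e/\kappa)\ge1$. For $2\gamma\le t\le n$, take $s=t/\gamma$ and use $\Gamma_n(t/\gamma)\ge\Gamma_n(t)/\gamma$. ∎

*Proof of Theorem 3.* The variable $\bar L=\int_0^1L_\lambda\,d\lambda$ is the average of $n$ independent copies of $\xi$. Proposition 9 gives $\|\mathcal E_n+\bar L\|_t\le C(b_n+t/n)$. Lemma 11 gives $b_n\le100\|\mathcal E_n\|_t+t/n$. By the triangle inequality,
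$$\|\mathcal E_n\|_t+t/n\asymp b_n+\|\bar L\|_t+t/n.$$
Theorem 16 evaluates $\|\bar L\|_t$. If $t\le n\kappa$, the second inequality in (10) absorbs the term $t/n$ on the left. ∎

*Proof of Corollary 2.* (a) The upper bound follows from Theorem 1(a), (3) and $|\mathcal E_n|\le1$. For the lower bound, we may assume that $k$ is even. Take $P=(3,1,3,1,\dots)/(2k)$ and $Q=(1,3,1,3,\dots)/(2k)$. Then $\kappa\ge1/4$, $\mathrm{FI}=1-\frac34\log3>0$ and $b_n\ge k/(n+2k)$. Apply Theorem 1(b).

(b) An atom is observed with probability at least $1-e^{-(x+y)}\ge b(x,y)/2$, so $nb_n\le2\,\mathbb E\hat k$. The number of distinct values is a self-bounding function of the $2n$ observations. Hence $\mathbb P(\hat k\le\mathbb E\hat k-(2t\,\mathbb E\hat k)^{1/2})\le e^{-t}$ by [4, Thm. 6.12]. Outside this event, $\mathbb E\hat k\le2\hat k+2t$.

Combine this with Theorem 1(a), using $t+\log2$ in both. Finally, use $\mathrm{FI}\le\mathrm{FI}(\hat P_n,\hat Q_n)+|\mathcal E_n|$ and absorb the term $C\sqrt{|\mathcal E_n|t/n}\le\frac12|\mathcal E_n|+C^2t/(2n)$. ∎

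**Remark 13.** Let $t\le n$, and take the pair from Lemma 12(b) with $\tau=t/(16n)$. The laws of the sample under the two pairs have KL divergence at most $t/8$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-t/8}>2\delta$. So every estimator, under one of the two pairs, errs by at least $c\kappa(\sqrt{\mathrm{FI}\cdot t/n}+t/n)$ with probability greater than $\delta$.

## D Corrected estimator: statistical error

**Lemma 14.** *The family $T^m$ satisfies (6) with $K=3^m$, and $B\le5b_{mn}$.*

*Proof.* Write $w_m(\nu)=1/(\nu+1)+c_\nu$.

**Size of the correction.** Fix $i,j\ge1$. Let $\hat r=\lambda i+\bar\lambda j$ and $\mu=\mathbb EJ=\hat r-1$. For $z\in[0,1]$, we have $\mathbb Ez^J\le e^{-\mu(1-z)}$. Jensen's inequality and the identity $\mathbb E\frac1{1+J}=\int_0^1\mathbb Ez^J\,dz$ give
$$0\le\mathbb E\frac1{1+J}-\frac1{\hat r}\le\Big(1\wedge\frac1\mu\Big)-\frac1{1+\mu}\le\frac2{\hat r^2}.$$
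Moreover, $2^\nu|c_\nu|\le\frac13\,2^\nu\binom{m-1}{\nu+1}\le3^{m-1}/6$, and $\mathbb E2^{-J}\le e^{-\mu/2}\le4/\hat r^2$. Hence
$$|T^m_\lambda(i,j)-h_\lambda(i,j)|\le(2+3^{m-1})\,ij/\hat r^2.$$
Since $\int_0^1ij\,\hat r^{-2}\,d\lambda=1$, condition (6) holds with $K=3^m$.

**Poisson bias.** For $N\sim\mathrm{Poi}(x)$, we have $\mathbb E[NF(N-1)]=x\,\mathbb EF(N)$. Together with Poisson thinning, this gives
$$\mathbb E_{\rm Poi}T^m_\lambda(N,M)=xy\,e^{-r}\sum_{\nu\ge0}w_m(\nu)\frac{r^\nu}{\nu!}=\frac{xy}{r}\big[1-e^{-r}\Pi(r)\big],$$
where
$$\Pi(r)=\sum_{\nu=0}^{m-1}(-1)^\nu\binom{m-1}{\nu}\frac{2r^\nu}{(\nu+2)!}=\mathsf L^{(2)}_{m-1}(r)\Big/\binom{m+1}2$$
and $\mathsf L^{(\alpha)}_j$ is the Laguerre polynomial. We use two classical facts [8]:
$$|\mathsf L_j^{(\alpha)}(r)|\le\binom{j+\alpha}{j}e^{r/2}\quad(\alpha,r\ge0),\qquad r\,\mathsf L^{(2)}_{m-1}=(1-r)\,\mathsf L^{(1)}_m-(m+1)\,\mathsf L^{(0)}_{m+1}.$$
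The second is the differential equation for $\mathsf L^{(0)}_{m+1}$. They imply
$$|\Pi(r)|\le e^{r/2},\qquad mr\,|\Pi(r)|\le2(2+r)e^{r/2}\le4e^r.$$
Thus $e^{-r}|\Pi(r)|\le5/(1+mr)$. The linear terms in $\rho$ have mean zero, so $|\mathbb E_{\rm Poi}\,\rho|_1\le5\,b(mx,my)/m$. Summing over the atoms gives $B\le5b_{mn}$. ∎

*Proof of Theorem 5.* By Proposition 9 and Lemmas 10 and 14,
$$\|\widetilde{\mathrm{FI}}_m-\mathrm{FI}\|_t\le C\Big[b_{mn}+\sqrt{\mathrm{FI}\cdot t/n}+3^m\sqrt{b_nt/n}+3^mt/n\Big].$$
Since $b_n\le mb_{mn}$, the third term is at most $b_{mn}+m9^mt/n$. As $m9^m\le C\,10^m$, the first bound follows.

For the stated choice of $m$, we have $10^m\le10\sqrt{n/t}$ and $6m\ge\log(en/t)$. Hence $b_{mn}\le6b_{6mn}\le6b_{n\log(en/t)}$, which gives the second bound. Markov's inequality turns both into tail bounds. ∎

## E Other $f$-divergences

*Proof of Proposition 6.* The upper bound on $f''$ makes $f(0)$ and $f^*(0):=\lim_{z\to\infty}f(z)/z$ finite. Put
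$$g_f(x,y)=f^*(0)\,x+f(0)\,y-yf(x/y),$$
so that $D_f(P\|Q)=g_f(1,1)-\sum_ag_f(P(a),Q(a))$.

Let $\mathcal C$ be the cone of continuous concave functions on $[0,\infty)^2$ that are homogeneous of degree one, are $C^2$ in the interior, and vanish on the axes. Its members are nonnegative and nondecreasing in each variable. The Hessian form of $-g_f$ is $y^{-3}f''(x/y)(y\,dx-x\,dy)^2$. By Lemma 7(a), the functions $g_f$, $27Ag-g_f$ and $g_f-A'g$ all lie in $\mathcal C$.

Repeat Appx. B with $g_f$ in place of both $T_\lambda$ and $h_\lambda$, centering $u$ and $v$ at $\partial_1g_f(1,1)$ and $\partial_2g_f(1,1)$. The terms estimated in Lemmas 8 and 10 are function values, first derivatives, Taylor remainders, and increments of $\partial_1$ in $x$ or of $\partial_2$ in $y$. Each is a linear functional with a fixed sign on $\mathcal C$. Its absolute value at $g_f$ is therefore at most $27A$ times its absolute value at $g$. Hence (9) holds for the error of $D_f$ with $CA$ in place of $C$.

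Now let $A'>0$. Since $g_f-A'g\in\mathcal C$, the plug-in bias, the Hessian and the value of $D_f$ are each at least $A'$ times those of FI. Also, $D_f$ is jointly convex and $D_f(G\|G)=0$. Lemmas 11 and 12 thus hold for $D_f$, with the same perturbations and an extra factor $A'$. The rest of the proof of Theorem 1(b) is unchanged. ∎

## F Technical lemmas

**Lemma 15.** *Let $(\phi_a)$ be independent random elements of $L^1(0,1)$, and let $\zeta_a=|\phi_a|_1$. Suppose $\sum_a\mathbb E\zeta_a<\infty$ and $\sum_a\mathbb E\zeta_a^j\le j!\,K^jV$ for all integers $j\ge2$. Then, for $t\ge2$,*
$$\Big\|\,\big|\textstyle\sum_a(\phi_a-\mathbb E\phi_a)\big|_*\Big\|_t\le CK\big(\sqrt{Vt}+t\big).$$

*Proof.* By Fatou's lemma, it suffices to treat finite sums. Symmetrization bounds the left side by $2\|\,|\sum_a\varepsilon_a\phi_a|_*\|_t$, where the $\varepsilon_a$ are independent random signs.

Given the $\phi_a$, draw independent points $\lambda_a$ with densities $|\phi_a|/\zeta_a$, omitting terms with $\zeta_a=0$. Let $\sigma_a$ be the sign of $\phi_a$ at $\lambda_a$. Then $\int_0^s\phi_a$ is the conditional mean of $\zeta_a\sigma_a\mathbf 1\{\lambda_a\le s\}$. Therefore
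$$\Big\|\,\Big|\sum_a\varepsilon_a\phi_a\Big|_*\Big\|_t\le\Big\|\sup_s\Big|\sum_{a:\,\lambda_a\le s}\varepsilon_a\sigma_a\zeta_a\Big|\,\Big\|_t\le2\,\Big\|\sum_a\varepsilon_a\zeta_a\Big\|_t.$$
The first step is Jensen's inequality. The second is Doob's maximal inequality, applied conditionally on everything except the $\varepsilon_a$, with the terms ordered by $\lambda_a$.

By Bernstein's inequality [4, Thm. 2.10], the last sum exceeds $K(2\sqrt{Vz}+z)$ in absolute value with probability at most $2e^{-z}$. Integrating this tail proves the claim. ∎

The following is Latała's formula for i.i.d. sums [13, Cor. 2]. It is stated there for symmetric variables and extends to centered ones by symmetrization.

**Theorem 16.** *If $\xi_1,\dots,\xi_n$ are i.i.d. and centered, and $2\le t\le n$, then*
$$\Big\|\sum_{i=1}^n\xi_i\Big\|_t\asymp\sup_{2\le s\le t}\ \frac ts\Big(\frac nt\Big)^{1/s}\|\xi_1\|_s.$$
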